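\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{order}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\boldsymbol{\Delta}}

\numberwithin{equation}{section}

\begin{document}

\title[Order Conditions in Hyperbolic Equations]
{A Short Proof of the Order Conditions for Parameter Estimation in
Stochastic Hyperbolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elementary proof is given of the theorem of Liu and Lototsky on
spectral maximum likelihood estimation in a diagonalizable stochastic
hyperbolic equation. Two exact identities, both obtained from a
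Wronskian, replace the asymptotic evaluation of means and variances.
The proof covers every admissible damping and amplification. It also
shows that one of the two original order conditions is false when the
dissipation operator has higher order than the evolution operator, and
it gives the correct condition in that case.
\end{abstract}

\maketitle

\section{Introduction}

Each Fourier coefficient of the solution of a damped wave equation is an
oscillator. Its response to a unit impulse is the function $f$ with
\begin{equation}\label{fund}
\ddot f-\mu\dot f+\lambda f=0,\qquad f(0)=0,\quad \dot f(0)=1.
\end{equation}
Depending on $\lambda$ and $\mu$, this function can oscillate, grow,
decay quickly, or stay almost constant. In all cases, Abel's formula for
the Wronskian of the two solutions $\dot f$ and $f$ gives
\begin{equation}\label{abel}
\dot f^2-f\ddot f=e^{\mu t}.
\end{equation}
We use this identity to study estimation of the numbers
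$\theta_1,\theta_2$ in the equation
\begin{equation}\label{spde}
\ddot u+(\A_0+\theta_1\A_1)u=(\B_0+\theta_2\B_1)\dot u+\dot W,
\quad 0<t\le T,
\end{equation}
with $u(0)=\dot u(0)=0$. Here $\A_i,\B_i$ are linear operators on a
separable Hilbert space $H$, with $\A_1\ne0$ and $\B_1\ne0$, and $W$ is a
cylindrical Brownian motion on $H$. The maximum likelihood estimators
$\hat\theta_{1,N},\hat\theta_{2,N}$ are based on the first $N$ Fourier
coefficients of $u$; the time $T$ is fixed and $N\to\infty$.

Estimators of this type go back to the work on parabolic equations by
Huebner, Khasminskii and Rozovskii \cite{HKR} and Huebner and Rozovskii
\cite{HR}. Liu and Lototsky treated the wave equation in \cite{LL08} and
equation \eqref{spde} in \cite{LL}; see also their later paper
\cite{LL10} on necessary and sufficient conditions for consistency. All
comparisons below are with the text of \cite{LL}. Delgado-Vences and
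Pavon-Espa\~nol \cite{DP} prove asymptotic normality for the undamped
wave equation by the Malliavin--Stein method. Tiepner and Ziebell
\cite{TZ} recover the rates of Liu and Lototsky from local measurements,
when the order of the dissipation operator $\B_0+\theta_2\B_1$ is at most
half that of the evolution operator $\A_0+\theta_1\A_1$.

Two assumptions are in force throughout.
\begin{itemize}
\item The equation is {\tt diagonalizable}: for some orthonormal basis
$\{h_k\}$ of $H$,
\[
\A_0h_k=\kappa_kh_k,\quad \A_1h_k=\tau_kh_k,\quad
\B_0h_k=\rho_kh_k,\quad \B_1h_k=\nu_kh_k.
\]
\item The equation is {\tt hyperbolic}: the numbers
$\lambda_k=\kappa_k+\theta_1\tau_k$ and $\mu_k=\rho_k+\theta_2\nu_k$
satisfy
\begin{equation}\label{hyp}
\lambda_k\to+\infty,\qquad
T\mu_k\le\ln\lambda_k+C\ \text{ for large }k.
\end{equation}
This is the only part of \cite[Definition 2.2]{LL} that we need.
\end{itemize}

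As in \cite{LL}, ellipticity enters only through the Weyl asymptotics
\cite[Section 1.2]{SV}. That is, in the next theorem it is understood
that each of $\A_1$, $\B_1$, $\A_0+\theta_1\A_1$, $\B_0+\theta_2\B_1$ has
$k$-th eigenvalue comparable in absolute value to $k^{r/d}$, where $r$ is
its order. The exception is a bounded dissipation operator, which can be
arbitrary and is assigned order zero.

\begin{theorem}\label{th:main}
Let \eqref{spde} be a diagonalizable hyperbolic equation whose operators
are elliptic self-adjoint differential or pseudo-differential operators
on a smooth bounded domain or a compact manifold of dimension $d$. Put
\[
p=\ord(\A_0+\theta_1\A_1),\qquad q=\ord(\B_0+\theta_2\B_1).
\]
\begin{enumerate}
\item The estimator $\hat\theta_{1,N}$ is consistent and asymptotically
normal if and only if
\begin{equation}\label{ord1}
\ord(\A_1)\ge\frac{\max(p,q)+q-d}{2}.
\end{equation}
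\item The estimator $\hat\theta_{2,N}$ is consistent and asymptotically
normal if and only if
\begin{equation}\label{ord2}
\ord(\B_1)\ge\frac{q-d}{2}.
\end{equation}
\end{enumerate}
\end{theorem}

This is \cite[Theorem 1.1]{LL} with one necessary change: the original
has $p$ in place of $\max(p,q)$ in \eqref{ord1}. The two statements agree
for $q\le p$. For $q>p$ the original statement (1) is false, and a
counterexample is given in Section \ref{sec:alg}. We also prove, with the
same correction, the more detailed results
\cite[Theorems 4.1 and 5.2]{LL}, which include strong consistency, rates,
asymptotic independence, and eigenvalues that are not of power type.

The argument in \cite{LL} rests on six asymptotic formulas for means and
variances, numbered (3.12)--(3.14) there. They come from integrating the
explicit covariance functions, and the long computations are omitted. The
proof below uses none of these formulas:
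\begin{itemize}
\item the means are read off from \eqref{abel}, with no distinction
between oscillating, critically damped, and overdamped coefficients;
\item no covariance function is computed, because the bound
$\Var Q\le2(\E Q)^2$ for the squared norm $Q$ of a Gaussian vector is
enough;
\item the mixed term of the information matrix is handled by one bound on
its first moment;
\item the only limit theorems are the classical ones for sums of
independent random variables.
\end{itemize}
From \cite{LL} we keep the formula for the estimation error, the
Cauchy--Schwarz bound on the mixed term, the use of Kolmogorov's strong
law, and the notion of a slowly increasing sequence. A rough Gaussian
moment bound already takes the place of variance asymptotics for the wave
equation in \cite{LL08}. No result of these papers is assumed.

For non-negative sequences, $x_k\sim y_k$ means $x_k/y_k\to1$, and
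$x_k\bowtie y_k$ means $C^{-1}y_k\le x_k\le Cy_k$ for large $k$.
Constants may depend on the equation and on $T$, but not on $k$ or $N$.
The standard facts from probability that we use are stated in the
Appendix.

\section{Second Moments of the Fourier Coefficients}\label{sec:mom}

The solution of \eqref{spde} is the series $\sum_ku_k(t)h_k$, where
\begin{equation}\label{mode}
du_k=v_k\,dt,\quad dv_k=(-\lambda_ku_k+\mu_kv_k)\,dt+dw_k,\quad
u_k(0)=v_k(0)=0,
\end{equation}
and the $w_k$ are independent standard Brownian motions. If $f_k$ solves
\eqref{fund} with $\lambda=\lambda_k$, $\mu=\mu_k$, then
\[
u_k(t)=\int_0^tf_k(t-s)\,dw_k(s),\qquad
v_k(t)=\int_0^t\dot f_k(t-s)\,dw_k(s).
\]
We need three positive numbers,
\begin{align*}
a_k&=\E\int_0^Tu_k^2\,dt=\int_0^T\!\!\int_0^tf_k^2(s)\,ds\,dt,\\
b_k&=\E\int_0^Tv_k^2\,dt=\int_0^T\!\!\int_0^t\dot f_k^2(s)\,ds\,dt,\\
c_k&=\E u_k^2(T)=\int_0^Tf_k^2(s)\,ds,
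\end{align*}
and we compare them with
\[
m_k=\frac12\int_0^T\!\!\int_0^te^{\mu_ks}\,ds\,dt
=\frac{e^{\mu_kT}-1-\mu_kT}{2\mu_k^2}
\qquad(m_k=T^2/4\text{ if }\mu_k=0).
\]
In the notation of \cite{LL}, $m_k=T^2M(T\mu_k)$.

\begin{theorem}\label{th:mom}
As $k\to\infty$,
\[
a_k\bowtie\frac{m_k}{\lambda_k+|\mu_k|},\qquad b_k\sim m_k,\qquad
\eps_k:=\frac{c_k}{\sqrt{a_kb_k}}
=O\Big(\frac{\ln^2\lambda_k}{\sqrt{\lambda_k}}\Big).
\]
\end{theorem}

\begin{proof}
Take $k$ large and drop it from the notation. For $F=f^2$ we have
$\ddot F/2=\dot f^2+f\ddot f$ and $2f\ddot f=\mu\dot F-2\lambda F$.
Hence \eqref{abel} can be written in two ways:
\[
e^{\mu t}=2\dot f^2-\tfrac12\ddot F
=2\lambda F-\mu\dot F+\tfrac12\ddot F.
\]
Since $F(0)=\dot F(0)=0$, integrating twice gives
\begin{equation}\label{ident}
m=b-\tfrac14f^2(T),\qquad m=\lambda a-\tfrac12\mu c+\tfrac14f^2(T).
\end{equation}
It remains to bound $c$ and $f^2(T)$.

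{\em Damping: $\mu\le0$.} The roots $r_\pm$ of $r^2-\mu r+\lambda$ have
non-positive real parts. Whether they are real, complex, or equal,
\[
f(t)=\int_0^te^{r_+(t-x)+r_-x}\,dx .
\]
Splitting the integral at $s\in[0,t]$, we get
$f(t)=e^{r_+(t-s)}f(s)+e^{r_-s}f(t-s)$, so that
$f^2(t)\le2f^2(s)+2f^2(t-s)$. Integration in $s$ yields
\[
tf^2(t)\le4\int_0^tf^2(s)\,ds .
\]
The integrals of the two sides over $[0,T]$ are $Tc-a$ and $4a$.
Therefore
\[
a\le Tc\le5a,\qquad T^2f^2(T)\le4Tc\le20a,
\]
and the second identity in \eqref{ident} gives
\[
\Big(\lambda+\frac{|\mu|}{2T}\Big)a\le m\le
\Big(\lambda+\frac{5|\mu|}{2T}+\frac5{T^2}\Big)a .
\]
This is the assertion about $a$. In particular $a\le m/\lambda$, and so
\[
0\le b-m\le\frac{5m}{T^2\lambda},\qquad
\eps^2\le\frac{25a}{T^2m}\le\frac{25}{T^2\lambda}.
\]

{\em Amplification: $\mu>0$.} By \eqref{hyp}, $\mu=O(\ln\lambda)$. Thus
$\ell^2=\lambda-\mu^2/4\ge\lambda/2$, and
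$f(t)=e^{\mu t/2}\sin(\ell t)/\ell$ satisfies
$f^2\le2e^{\mu T}/\lambda$ on $[0,T]$. The formula for $m$ shows that
$e^{\mu T}\le C(1+\mu)^2m$ for all $\mu\ge0$. Hence $c$ and $f^2(T)$ are
both $O(m\lambda^{-1}\ln^2\lambda)$. Now \eqref{ident} gives $b\sim m$
and $\lambda a\sim m$, and the bound on $\eps$ follows.
\end{proof}

\section{Estimation of Parameters}\label{sec:est}

Put $g_{1,k}=-\tau_ku_k$ and $g_{2,k}=\nu_kv_k$, so that the drift of
$v_k$ in \eqref{mode} is
$-\kappa_ku_k+\rho_kv_k+\theta_1g_{1,k}+\theta_2g_{2,k}$. For $i=1,2$,
define
\begin{gather*}
K_{i,N}=\sum_{k=1}^N\int_0^Tg_{i,k}^2\,dt,\qquad
K_{12,N}=\sum_{k=1}^N\int_0^Tg_{1,k}g_{2,k}\,dt,\\
\iota_{i,N}=\sum_{k=1}^N\int_0^Tg_{i,k}\,dw_k .
\end{gather*}
Each of these is a sum of independent terms. With
$\psi_{1,k}=\tau_k^2a_k$ and $\psi_{2,k}=\nu_k^2b_k$,
\[
\Psi_{i,N}:=\sum_{k=1}^N\psi_{i,k}=\E K_{i,N}=\E\iota_{i,N}^2,\qquad
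\E(\iota_{1,N}\iota_{2,N})=\E K_{12,N}.
\]
From now on, $N$ is large enough for $\Psi_{1,N}\Psi_{2,N}>0$, and
$j=3-i$ denotes the index other than $i$.

The drift is a non-anticipating functional of $v_k$, square-integrable in
time on every continuous path. So the law of $(v_1,\dots,v_N)$ is
equivalent to the Wiener measure, with density given by Girsanov's
formula \cite[Section 7.2]{LS}. The log-likelihood is quadratic in
$(\theta_1,\theta_2)$, and its maximizer over $\R^2$ solves
\[
K_{i,N}\hat\theta_{i,N}+K_{12,N}\hat\theta_{j,N}
=\sum_{k=1}^N\int_0^Tg_{i,k}\big(dv_k+(\kappa_ku_k-\rho_kv_k)\,dt\big),
\quad i=1,2.
\]
The matrix of this system is a Gram matrix. It is invertible with
probability one, because the paths of $u_k$ are non-zero and
differentiable, while those of $v_k$ are not differentiable. The right
side equals $K_{i,N}\theta_i+K_{12,N}\theta_j+\iota_{i,N}$. Eliminating
$\hat\theta_{j,N}$, we obtain
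\begin{equation}\label{error}
(1-D_N)\,K_{i,N}\,(\hat\theta_{i,N}-\theta_i)=\iota_{i,N}-R_{i,N},
\end{equation}
where
\[
D_N=\frac{K_{12,N}^2}{K_{1,N}K_{2,N}}\in[0,1),\qquad
R_{i,N}=\frac{\iota_{j,N}K_{12,N}}{K_{j,N}}.
\]

Since $\int_0^Tu_kv_k\,dt=u_k^2(T)/2$, the terms of $K_{12,N}$ satisfy
\begin{equation}\label{mixed}
\E\Big|\int_0^Tg_{1,k}g_{2,k}\,dt\Big|
=\tfrac12\eps_k\sqrt{\psi_{1,k}\psi_{2,k}}.
\end{equation}
Also, $K_{i,N}$ and its terms are squared norms of centered Gaussian
vectors. By Proposition \ref{gauss},
\begin{equation}\label{var}
\Var\int_0^Tg_{i,k}^2\,dt\le2\psi_{i,k}^2,
\end{equation}
and by the same proposition and Chebyshev's inequality,
\begin{equation}\label{tight}
\frac{\Psi_{i,N}}{K_{i,N}}\ \text{ and }\
\frac{\iota_{i,N}}{\sqrt{\Psi_{i,N}}}\ \text{ are bounded in probability},
\quad i=1,2.
\end{equation}

\begin{proposition}\label{pr:dec}
If $\Psi_{l,N}\to\infty$ for at least one $l\in\{1,2\}$, then
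$\E|K_{12,N}|=o\big(\sqrt{\Psi_{1,N}\Psi_{2,N}}\big)$. Moreover,
$D_N\to0$ and $R_{i,N}/\sqrt{\Psi_{i,N}}\to0$ in probability for both
$i=1,2$.
\end{proposition}

\begin{proof}
By \eqref{mixed}, the Cauchy--Schwarz inequality, and $\eps_k\to0$,
\[
\frac{(\E|K_{12,N}|)^2}{\Psi_{1,N}\Psi_{2,N}}
\le\frac1{\Psi_{l,N}}\sum_{k=1}^N\eps_k^2\psi_{l,k}\to0 .
\]
The other assertions follow from this and \eqref{tight}.
\end{proof}

\begin{proposition}\label{pr:cons}
We have $\hat\theta_{i,N}\to\theta_i$ in probability if and only if
$\Psi_{i,N}\to\infty$.
\end{proposition}

\begin{proof}
If $\Psi_{i,N}\to\infty$, then \eqref{error}, \eqref{tight} and
Proposition \ref{pr:dec} give
\begin{equation}\label{expand}
\sqrt{\Psi_{i,N}}\,(\hat\theta_{i,N}-\theta_i)
-\frac{\Psi_{i,N}}{K_{i,N}}\,\frac{\iota_{i,N}}{\sqrt{\Psi_{i,N}}}\to0
\quad\text{in probability},
\end{equation}
and consistency follows from \eqref{tight}.

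Suppose now that $\Psi_{i,N}$ is bounded and $\hat\theta_{i,N}$ is
consistent. Then $K_{i,N}$ and $\iota_{i,N}$ have finite almost sure
limits $K_i$ and $\iota_i$, with $\E\iota_i^2=\lim_N\Psi_{i,N}>0$. By
\eqref{error}, $R_{i,N}\to\iota_i$ in probability. Since $\iota_i$ is not
identically zero, Proposition \ref{pr:dec} forces $\Psi_{j,N}$ to be
bounded as well. So all five sums converge, and their limits satisfy
\begin{equation}\label{degen}
K_j\,\iota_i=K_{12}\,\iota_j\quad\text{with probability one}.
\end{equation}

Choose $n$ with $g_{i,n}\not\equiv0$, and write $z=v_n(T)$. By It\^o's
formula,
\begin{align*}
\int_0^Tu_n\,dw_n&=u_n(T)\,z
+\int_0^T(\lambda_nu_n^2-\mu_nu_nv_n-v_n^2)\,dt,\\
\int_0^Tv_n\,dw_n&=\frac{z^2-T}{2}
+\int_0^T(\lambda_nu_nv_n-\mu_nv_n^2)\,dt .
\end{align*}
Using Fubini's theorem, fix all $w_k$, $k\ne n$, so that \eqref{degen}
and $K_j>0$ hold for almost every $v_n$. Both sides of \eqref{degen} are
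then continuous functions of the pair $(v_n,z)\in L_2(0,T)\times\R$. The
law of this pair charges every non-empty open set: the law of $v_n$ is
equivalent to the Wiener measure, and the pairs $(\varphi,\varphi(T))$
with $\varphi$ continuous and $\varphi(0)=0$ are dense. Hence
\eqref{degen} holds on all of $L_2(0,T)\times\R$.

Take $v_n\equiv1$ and let $z$ vary. Then $K_j>0$ and $K_{12}$ are
constants, while
\[
\iota_1=-\tau_nTz+\mathrm{const},\qquad
\iota_2=\tfrac12\nu_nz^2+\mathrm{const}.
\]
The power $z^i$ appears on the left of \eqref{degen} and not on the
right, a contradiction.
\end{proof}

Following \cite{LL}, call a non-negative, non-zero sequence $\{x_k\}$
{\tt slowly increasing} if
\[
\sum_{k=1}^Nx_k^2\Big/\Big(\sum_{k=1}^Nx_k\Big)^2\to0 .
\]
This property implies $\sum_kx_k=\infty$, and therefore it passes to
every non-negative sequence $y_k\bowtie x_k$.

\begin{proposition}\label{pr:clt}
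If $\{\psi_{i,k}\}$ is slowly increasing, then
\begin{equation}\label{clt}
\sqrt{\Psi_{i,N}}\,(\hat\theta_{i,N}-\theta_i)\to\mathcal N(0,1)
\quad\text{in distribution}.
\end{equation}
If both sequences are slowly increasing, then the convergence is joint
and the two limits are independent.
\end{proposition}

\begin{proof}
By \eqref{var},
$\Var(K_{i,N}/\Psi_{i,N})\le2\sum_{k\le N}\psi_{i,k}^2/\Psi_{i,N}^2\to0$.
In view of \eqref{expand}, it is enough to consider
$\iota_{i,N}/\sqrt{\Psi_{i,N}}$. The Burkholder--Davis--Gundy inequality
and \eqref{var} give
\[
\E\Big(\int_0^Tg_{i,k}\,dw_k\Big)^4
\le C\,\E\Big(\int_0^Tg_{i,k}^2\,dt\Big)^2\le3C\psi_{i,k}^2,
\]
so Lyapunov's theorem (Theorem \ref{lyap}) applies. If both sequences are
slowly increasing, it applies to the pair of normalized sums, whose
covariance $\E K_{12,N}/\sqrt{\Psi_{1,N}\Psi_{2,N}}$ tends to zero by
Proposition \ref{pr:dec}.
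\end{proof}

\section{Analysis of Estimators: Algebraic Case}\label{sec:alg}

\begin{theorem}\label{th:alg}
Suppose that, for some $\alpha>0$, $\beta\ge0$ and
$\alpha_1,\beta_1\in\R$,
\[
\lambda_k\bowtie k^{\alpha},\qquad 1+|\mu_k|\bowtie k^{\beta},\qquad
|\tau_k|\bowtie k^{\alpha_1},\qquad |\nu_k|\bowtie k^{\beta_1},
\]
and put
\[
\gamma_1=2\alpha_1-\max(\alpha,\beta)-\beta,\qquad
\gamma_2=2\beta_1-\beta .
\]
Then $\Psi_{i,N}\bowtie\sum_{k\le N}k^{\gamma_i}$, and the following
hold.
\begin{enumerate}
\item If $\gamma_i<-1$, then $\hat\theta_{i,N}$ does not converge to
$\theta_i$ in probability.
\item If $\gamma_i\ge-1$, then $\hat\theta_{i,N}\to\theta_i$ with
probability one, and \eqref{clt} holds.
\item If $\gamma_1,\gamma_2\ge-1$, then \eqref{clt} holds jointly, with
independent limits.
\end{enumerate}
\end{theorem}

Theorem \ref{th:main} is the case $\alpha=p/d$, $\beta=q/d$,
$\alpha_1=\ord(\A_1)/d$, $\beta_1=\ord(\B_1)/d$: the inequalities
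$\gamma_1\ge-1$ and $\gamma_2\ge-1$ are then \eqref{ord1} and
\eqref{ord2}.

\begin{proof}[Proof of Theorem \ref{th:alg}]
If $\beta=0$, then $\mu_k$ is bounded. If $\beta>0$, then
$\mu_k\to-\infty$ by \eqref{hyp}, and $m_k\sim T/(2|\mu_k|)$. In both
cases $m_k\bowtie k^{-\beta}$, and Theorem \ref{th:mom} gives
$\psi_{l,k}\bowtie k^{\gamma_l}$ for $l=1,2$. The sequence $\{k^\gamma\}$
is summable for $\gamma<-1$ and slowly increasing for $\gamma\ge-1$. Thus
Propositions \ref{pr:cons} and \ref{pr:clt} prove everything except
convergence with probability one.

Let $\gamma_i\ge-1$. For large $k$,
\[
\Psi_{i,k}\ge C^{-1}\ln k,\qquad
\psi_{l,k}/\Psi_{l,k}\le C/k\quad(l=1,2);
\]
for the second bound, keep only the terms of $\Psi_{l,k}$ with index
above $k/2$. By \eqref{var} and Theorem \ref{slln}(a),
$K_{l,N}/\Psi_{l,N}\to1$ almost surely if $\Psi_{l,N}\to\infty$.
Otherwise this ratio has a positive limit, because $K_{l,N}$ and
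$\Psi_{l,N}$ increase to finite limits.

Since $\eps_k=O(k^{-\alpha/3})$ and $\Psi_{i,k}$ grows at most like a
power of $k$, there is a $\delta\in(0,1/2)$ with
$\eps_k\Psi_{i,k}^{\delta}=O(k^{-\delta})$. Summing over large $k$, we
find
\begin{align*}
\sum_k\frac{\psi_{i,k}}{\Psi_{i,k}^2}
&\le\sum_k\Big(\frac1{\Psi_{i,k-1}}-\frac1{\Psi_{i,k}}\Big)<\infty,\\
\sum_k\frac{\psi_{j,k}}{\Psi_{j,k}\Psi_{i,k}^{1+2\delta}}
&\le\sum_k\frac{C}{k(\ln k)^{1+2\delta}}<\infty,\\
\sum_k\frac{\eps_k\sqrt{\psi_{1,k}\psi_{2,k}}}
{\Psi_{j,k}^{1/2}\Psi_{i,k}^{1/2-\delta}}
&\le\sum_k\frac{C}{k^{1+\delta}}<\infty .
\end{align*}
Apply Theorem \ref{slln}(a) to the first two series, and Theorem
\ref{slln}(b) with \eqref{mixed} to the third. With probability one,
\[
\iota_{i,N}=o(\Psi_{i,N}),\quad
\iota_{j,N}=o\big(\Psi_{j,N}^{1/2}\Psi_{i,N}^{1/2+\delta}\big),\quad
K_{12,N}=o\big(\Psi_{j,N}^{1/2}\Psi_{i,N}^{1/2-\delta}\big).
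\]
Hence $D_N\to0$ and $R_{i,N}=o(\Psi_{i,N})$, and \eqref{error} gives
$\hat\theta_{i,N}\to\theta_i$.
\end{proof}

As an illustration, take three examples from \cite[Section 4]{LL}. Here
$\Lap$ is the Dirichlet Laplacian in a smooth bounded domain of $\R^d$,
$\theta_1>0$, and, in the last two equations, $\theta_2>0$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Equation & $\gamma_1$ & $\gamma_2$\\
\hline\hline
$u_{tt}=\theta_1\Lap u+\theta_2u_t+\dot W$ & $2/d$ & $0$\\
$u_{tt}=\theta_1\Lap u+\theta_2\Lap u_t+\dot W$ & $0$ & $2/d$\\
$u_{tt}=\theta_1\Lap u-\theta_2\Lap^2u_t+\dot W$ & $-4/d$ & $4/d$\\
\hline
\end{tabular}
\end{center}

In the third equation, $\hat\theta_{1,N}$ is consistent exactly when
$d\ge4$, whereas the condition in \cite{LL} reads $d\ge2$. So $d=2$ and
$d=3$ are counterexamples to \cite[Theorem 1.1(1)]{LL}. That theorem asks
for all four operators to be positive-definite, which is achieved by a
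change of parameters: take $\A_0=\A_1=-\Lap$, $\B_0=\B_1=\Lap^2$,
$\theta_1\in[1,2]$, $\theta_2\in[-3,-2]$.

The discrepancy comes from the formula $a_k\sim m_k/\lambda_k$ in
\cite[(3.13)]{LL}, and it can be checked without Theorem \ref{th:mom}. If
$\mu_k/\lambda_k\to-\infty$, then the roots $r_\pm$ are negative for
large $k$, and
\[
f_k^2(t)=\frac{(e^{r_+t}-e^{r_-t})^2}{\mu_k^2-4\lambda_k}
\le\frac2{\mu_k^2}.
\]
Hence $a_k\le T^2/\mu_k^2$, which is of smaller order than
$m_k/\lambda_k\sim T/(2\lambda_k|\mu_k|)$.

\section{Analysis of Estimators: General Case}\label{sec:gen}

Sections \ref{sec:mom} and \ref{sec:est} did not use power asymptotics,
so arbitrary eigenvalues, including unbounded amplification, need no
further work. Starting from an index beyond which $\lambda_k>0$, define
\[
x_{1,k}=\frac{\tau_k^2m_k}{\lambda_k+|\mu_k|},\qquad
x_{2,k}=\nu_k^2m_k .
\]

\begin{theorem}\label{th:gen}
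For every diagonalizable hyperbolic equation \eqref{spde}, the following
hold.
\begin{enumerate}
\item We have $\hat\theta_{i,N}\to\theta_i$ in probability if and only if
$\sum_kx_{i,k}=\infty$.
\item If $\{x_{i,k}\}$ is slowly increasing, then $\hat\theta_{i,N}$ is
consistent and \eqref{clt} holds.
\item If both sequences are slowly increasing, then \eqref{clt} holds
jointly, with independent limits.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{th:mom}, $\psi_{i,k}\bowtie x_{i,k}$. Apply Propositions
\ref{pr:cons} and \ref{pr:clt}.
\end{proof}

Slow increase of $\{x_{2,k}\}$ is Condition 2 of \cite[Section 5]{LL}.
Slow increase of $\{x_{1,k}\}$ is equivalent to Condition 1 there when
$|\mu_k|=O(\lambda_k)$. The counterexample above shows that, in general,
the term $|\mu_k|$ cannot be dropped from the denominator.

\section*{Appendix}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
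\setcounter{theorem}{0}

The three results below are classical.

\begin{proposition}\label{gauss}
Let $Q$ be the squared norm of a centered Gaussian vector in a separable
Hilbert space. Then $\Var Q\le2(\E Q)^2$. If $\E Q>0$, then also
$\PP(Q\le\eta\,\E Q)\le2\sqrt\eta$ for every $\eta>0$.
\end{proposition}

\begin{proof}
We may assume $\E Q=1$. Diagonalizing the covariance operator, write
$Q=\sum_ns_n\zeta_n^2$, where $s_n\ge0$, $\sum_ns_n=1$, and the $\zeta_n$
are independent standard Gaussian variables. Then
$\Var Q=2\sum_ns_n^2\le2$, and
\[
\PP(Q\le\eta)\le e\,\E e^{-Q/\eta}
=e\prod_n(1+2s_n/\eta)^{-1/2}\le e\,(1+2/\eta)^{-1/2}\le2\sqrt\eta .
\qedhere
\]
\end{proof}

\begin{theorem}[Strong Law of Large Numbers]\label{slln}
Let $X_k$ be independent random variables, and let $B_k>0$ be
non-decreasing and unbounded. With probability one,
\begin{enumerate}
\item[(a)] $\sum_{k\le N}(X_k-\E X_k)=o(B_N)$ if
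$\sum_k\Var X_k/B_k^2<\infty$;
\item[(b)] $\sum_{k\le N}X_k=o(B_N)$ if $\sum_k\E|X_k|/B_k<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Kolmogorov's theorem \cite[Theorem IV.3.2]{Sh}. In (b), the
series $\sum_kX_k/B_k$ converges absolutely with probability one, and
Kronecker's lemma \cite[Lemma IV.3.2]{Sh} applies.
\end{proof}

\begin{theorem}[Lyapunov's Central Limit Theorem]\label{lyap}
For each $N$, let $X_{N,1},\dots,X_{N,N}$ be independent centered random
vectors in $\R^r$. If the covariance matrix of their sum tends to the
identity matrix $I$ and $\sum_k\E|X_{N,k}|^4\to0$, then the sum converges
in distribution to $\mathcal N(0,I)$.
\end{theorem}

\begin{proof}
For $r=1$, see \cite[Section III.4]{Sh}. The general case follows by
taking linear combinations of the coordinates.
\end{proof}

\end{document}
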